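# The Worst-Case Noise Tolerance of Mirror Descent in Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much worst-case noise mirror descent tolerates in real phase retrieval. We consider the quartic least-squares loss, a unit signal in $\mathbb R^n$, and $m$ Gaussian measurements with $n\log^3n\le m=o(n^2)$. The noise is bounded entrywise by $\eta$ and may depend on the sensing vectors. All claims hold with probability tending to one.

For fixed $\eta<\pi/2$, the loss has a unique minimizer up to sign and all other critical points are strict saddles. This constant is sharp. Mirror descent with the quartic kernel and a fixed step-size $\gamma<4/3$ breaks down much earlier, at the vanishing level $\eta=\tau^\star(\gamma)\sqrt m/n$, where $\tau^\star$ is explicit. Below this level, it converges linearly from the spectral initializer, given a bounded number of warm-up steps. Above it, some zero-mean noise prevents convergence from almost every initializer. A constant factor higher, some noise sends the spectrally initialized constant-step iterates to infinity. Finally, for $\sqrt m/n\ll\eta\le1$, every kernel chosen independently of the data has worst-case relative condition number $\Omega((\eta^2n^2/m)^{1/3})$ at the minimizer.

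## 1 Introduction

### 1.1 Problem statement and motivations

In noisy phase retrieval, one estimates $\bar x\in\mathbb R^n$, up to sign, from the intensities
$$y_r=(a_r^\top\bar x)^2+\epsilon_r,\qquad r=1,\dots,m.\tag{NoisyPR}$$
Godeme, Fadili, Amra and Zerrad [1] apply mirror descent to the loss $f$ with the kernel $\psi$, where
$$f(x)=\frac1{4m}\sum_{r=1}^m\big((a_r^\top x)^2-y_r\big)^2,\qquad \psi(x)=\frac14\|x\|^4+\frac12\|x\|^2.\tag{1.1}$$

Take $\|\bar x\|=1$ and $m\gtrsim n\log^3n$ Gaussian measurements. Their main theorem asserts convergence from almost every initializer with a constant step-size, which may be close to $1/3$. It also asserts a dimension-free linear decay of the error, down to the noise level, from a spectral initializer. The noise must have a nonnegative mean and satisfy $\|\epsilon\|_\infty\le c_s$ for a suitable constant $c_s<1/(9\sqrt2)$. No statistical model is imposed on it.

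We ask how large the noise can be if such a guarantee is to cover *every* noise vector of a given size. The loss and the algorithm turn out to have very different thresholds.

### 1.2 Prior work

Error bounds involving only the size of the noise are known for PhaseLift [4], truncated Wirtinger flow [5] and the global minimizers of $f$ [6]. The noiseless landscape of $f$ is benign when $m\gtrsim n\log^3n$ [7], and even when $m\gtrsim n\log n$ [8]. McRae [9] bounds the error of second-order critical points of an overparametrized noisy loss. These results do not locate the noise level at which the landscape changes.

The kernel $\psi$ comes from [3] and was studied for random noiseless measurements in [2]. Wirtinger flow was first analyzed with steps of order $1/n$ [10]. Ma, Wang, Chi and Chen [11] justified nearly constant steps by showing that the iterates remain incoherent with the sensing vectors. The closest noisy result is due to Peng, Han, Li and Huang [12]. It allows constant steps and noise of constant size when $m\gtrsim n\log^3m$, but requires the noise to be independent of the sensing vectors. Work on adversarial contamination, such as [13, 14], replaces the gradient by a robust estimate.

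It is known that $f$ behaves badly along a single sensing vector. This direction rules out restricted isometry when $m=o(n^2)$ [9, Section 1.1], and local convexity when $m=o(n\log n)$ [15]. Those obstructions concern points that an algorithm may never visit.

### 1.3 Contributions and relation to prior work

Let $\|\bar x\|=1$, let the measurements be Gaussian with $n\log^3n\le m=o(n^2)$, and let $\|\epsilon\|_\infty\le\eta$. We prove the following as $n\to\infty$.

- **The loss tolerates noise up to $\pi/2$** (Theorem 4.1). This replaces the constant $1/(9\sqrt2)$ of [1] by the optimal one and removes the condition on the mean.
- **Convergence with step-size $\gamma<4/3$ survives noise up to $\tau^\star(\gamma)\sqrt m/n$** (Theorem 4.3), where $\tau^\star(1/3)\approx15.3$. The lower bound applies to almost every initializer. The matching upper bound uses the spectral initializer and a bounded warm-up.
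- **Changing the kernel does not remove the obstruction** (Theorem 4.2). For $\sqrt m/n\ll\eta\le1$, the worst-case relative condition number at the minimizer is $\Omega((\eta^2n^2/m)^{1/3})$ for every data-independent kernel. For $\psi$ and $\eta\to0$, we compute its exact asymptotics.

The reason is that the noise can push the minimizer itself toward one sensing vector. A displacement of order $\sqrt m/n$ already changes the curvature there by a constant factor.

It follows that neither claim of [1, Theorem 4.1] holds uniformly over the admissible noise vectors when $m=o(n^2)$. Our noise depends on the sensing vectors, so it does not contradict statements about noise fixed in advance, such as [12].

We borrow three tools: the leave-one-out method of [11], the one-sided concentration used in [7, 9], and the $\ell_1$ isometry estimates of [16].

### 1.4 Outline of the paper

Section 2 fixes notation. Section 3 gives a deterministic obstruction to convergence, and Section 4 contains the results for Gaussian measurements. Appendices A and B prove the supporting statements. Appendix C treats the landscape.

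## 2 Preliminaries

### 2.1 Notations

The matrix $A$ has rows $a_r^\top$, and $A_S$ is its restriction to the rows in $S$. Products and powers of vectors in $\mathbb R^m$ are entrywise. Euclidean and operator norms are written $\|\cdot\|$. For $w\in\mathbb R^m$, set
$$|w|_p=\Big(\frac1m\sum_r|w_r|^p\Big)^{1/p},\qquad M[w]=\frac1m\sum_rw_ra_ra_r^\top .$$
We use the abbreviations
$$g=A\bar x,\quad Y=M[y],\quad u_r=\frac{a_r}{\|a_r\|},\quad P=I-\bar x\bar x^\top,\quad \ell=\log n,\quad N=\frac{n^2}m .$$
Thus
$$\nabla f(x)=\tfrac1mA^\top(Ax)^3-Yx,\qquad \nabla^2f(x)=3M[(Ax)^2]-Y .$$
The noiseless loss is $f_0$, so that $\nabla f(x)=\nabla f_0(x)-M[\epsilon]x$. The *coherence* of $h\in\mathbb R^n$ is
$$\mu(h)=\sqrt{n/m}\,\|Ah\|_\infty .$$
A strict saddle is a critical point at which the Hessian has a negative eigenvalue.

The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability tending to one. All $o(\cdot)$ terms are uniform over the noise vectors, points and iteration indices under consideration.

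### 2.2 Bregman toolbox

A *kernel* is a $C^2$ function $\phi$ whose Hessian is positive definite everywhere and whose gradient is a bijection of $\mathbb R^n$. Let $\sigma_\phi(x)$ and $L_\phi(x)$ be the smallest and largest eigenvalues of $\nabla^2\phi(x)^{-1}\nabla^2f(x)$. They are the pointwise moduli of relative strong convexity and relative smoothness.

For the kernel in (1.1), $\nabla\psi(x)=(1+\|x\|^2)x$, and $(\nabla\psi)^{-1}$ is $1$-Lipschitz. When $\|\bar x\|=1$, we put
$$G=\nabla^2\psi(\bar x)=4\bar x\bar x^\top+2P,\qquad \|v\|_G=(v^\top Gv)^{1/2}\in[\|v\|,2\|v\|].$$

## 3 A Deterministic Obstruction

### 3.1 Mirror descent with backtracking

Mirror descent is the iteration
$$x_{k+1}=F_{\gamma_k}(x_k),\qquad F_\gamma=(\nabla\phi)^{-1}\circ(\nabla\phi-\gamma\nabla f).\tag{3.1}$$
Unless stated otherwise, $\phi=\psi$.

The backtracking rule in [1, Algorithm 1] multiplies the step-size by a fixed factor whenever a descent test fails, and never increases it. By global relative smoothness [1, Lemma 3.1], only finitely many tests fail. Its step-sizes therefore lie in a countable set and are eventually constant.

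### 3.2 Which limits and rates are possible

**Theorem 3.1.** *Let $y\ge0$, let $\phi$ be a real-analytic kernel, and let $\Gamma\subset(0,\infty)$ be countable. The following holds for Lebesgue almost every $x_0$. Suppose that the step-sizes lie in $\Gamma$, that they are eventually equal to some $\gamma$, and that $x_k\to p$. Then $p$ is critical, and:*

*(i) $\nabla^2f(p)\succeq0$ and $\gamma L_\phi(p)\le2$;*

*(ii) if $\nabla^2f(p)$ is invertible, then*
$$\limsup_k\|x_k-p\|^{1/k}\ge\frac{L_\phi(p)-\sigma_\phi(p)}{L_\phi(p)+\sigma_\phi(p)}.$$

This is a version of the standard stable-manifold argument, used for saddle avoidance in [17, 2]. Appendix A gives a direct proof.

## 4 Sharp Thresholds for Gaussian Measurements

The following assumption is in force in this section and in Appendices B and C.

**Assumption (G).** The signal $\bar x$ is a deterministic unit vector, the $a_r$ are i.i.d. standard Gaussian, $n\to\infty$, and $n\log^3n\le m=o(n^2)$.

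We consider two classes of noise:
$$\mathcal B(\eta)=\{\epsilon:\|\epsilon\|_\infty\le\eta\},\qquad \mathcal N(\eta)=\Big\{\epsilon:\ \sum_r\epsilon_r=0,\ \ |\epsilon_r|\le\min(\eta,g_r^2)\ \text{for all }r\Big\}.$$
Noise in $\mathcal N(\eta)\subset\mathcal B(\eta)$ preserves the total intensity and keeps $y\ge0$. For small $\eta$, it satisfies the noise assumption of [1].

As in [1], the *spectral initializer* is a top eigenvector of $Y$ with squared norm $n\sum_ry_r/\sum_r\|a_r\|^2$. Since $F_\gamma$ is odd, we may choose its sign so that it has nonnegative inner product with $\bar x$.

Lemma B.1 shows that the following events hold w.h.p., for some deterministic $\delta_n\to0$. All proofs take place on their intersection.

- **(E1)** $\|A\|\le2\sqrt m$ and $\frac1m\sum_{r\ge2}(a_r^\top u_1)^4\le16$. Whenever $1\le|S|\le n$, the singular values of $A_S$ are within $C\sqrt{|S|\ell}$ of $\sqrt n$.
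- **(E2)** $\|g\|_\infty\le3\sqrt\ell$, $|g|_6\le2$, and $\#\{r:g_r^2<t\}\le(\sqrt t+\delta_n)m$ for all $t>0$. Moreover,
$$\big||g|_2^2-1\big|+\|M[g^2]-I-2\bar x\bar x^\top\|\le C\ell^{-3/2}.$$
- **(E3)** Every $v\in\mathbb R^n$ admits a splitting $Av=v^\sharp+v^\flat$ with
$$\|v^\sharp\|\le(1+\delta_n)\sqrt n\|v\|,\qquad\|v^\flat\|_\infty\le3\sqrt\ell\|v\|,\qquad|v^\flat|_6\le2\|v\|.$$
- **(E4)** $M[(Ax)^2]\succeq(1-\delta_n)\|x\|^2I+2xx^\top$ for every $x$.
- **(E5)** For all unit vectors $z,v$ and all $t\in\mathbb R$,
$$|Az\,Av-t\mathbf 1|_1\ge\tfrac2\pi-\delta_n,\qquad|Az\,Av|_1\le\tfrac2\pi+|\langle z,v\rangle|+\delta_n .$$

We start with the loss.

**Theorem 4.1 (Landscape).**

*(i) Fix $\eta<\pi/2$. W.h.p., for every $\epsilon\in\mathcal B(\eta)$, the loss has exactly two global minimizers $\pm x^\star$, and every other critical point is a strict saddle. The sign can be chosen so that the angle between $x^\star$ and $\bar x$ is less than $\pi/4$, and then $\|x^\star-\bar x\|\le3\|\epsilon\|/\sqrt m$.*

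*(ii) Fix $\eta>\pi/2$. W.h.p., some $\epsilon\in\mathcal B(\eta)$ gives at least four global minimizers. Moreover, for some $\epsilon\in\mathcal B(\eta)$, every global minimizer makes an angle $\pi/2+o(1)$ with $\bar x$.*

We keep the choice of sign in (i). To describe the curvature at $x^\star$, define $s_\tau>0$ and $\Lambda$ by
$$s_\tau^3+2s_\tau=\frac{2\tau}\pi,\qquad \Lambda(s)=\max\Big(\frac32,\ 1+\frac32s^2\Big).$$

**Theorem 4.2 (Conditioning).** *Let $\eta=\eta_n\in(0,1]$ and $\tau=\eta n/\sqrt m$.*

*(i) If $\eta\to0$, then w.h.p. $\sigma_\psi(x^\star)=1+o(1)$ for all $\epsilon\in\mathcal B(\eta)$, and*
$$\sup_{\epsilon\in\mathcal B(\eta)}L_\psi(x^\star)=(1+o(1))\Lambda(s_\tau).$$
*The supremum over $\mathcal N(\eta)$ has the same asymptotics.*

*(ii) Suppose that $\tau\to\infty$. Let $\phi$ be any deterministic kernel, which may depend on $n,m,\eta$ and $\bar x$. W.h.p., there is $\epsilon\in\mathcal N(\eta)$ such that both minimizers are nondegenerate and satisfy*
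$$L_\phi(\pm x^\star)\ge c\,\tau^{2/3}\sigma_\phi(\pm x^\star).$$

For $0<\gamma<4/3$, the equation $\gamma\Lambda(s_\tau)=2$ has the unique solution
$$\tau^\star(\gamma)=\frac{2\pi(1+\gamma)}{3\gamma}\sqrt{\frac{4-2\gamma}{3\gamma}} .\tag{4.1}$$
Our main result identifies it as the noise tolerance of the algorithm.

**Theorem 4.3 (Noise tolerance).** *Fix $\gamma\in(0,4/3)$ and $\tau>0$, and let $\eta=\tau\sqrt m/n$.*

*(i) If $\tau<\tau^\star(\gamma)$, there are $K\in\mathbb N$, $\gamma'>0$ and $q<1$, depending only on $(\gamma,\tau)$, with the following property. Start at the spectral initializer, take $K$ steps of size $\gamma'$, and then use the step-size $\gamma$. W.h.p., for all $\epsilon\in\mathcal B(\eta)$ and $k\ge0$,*
$$\|x_k-x^\star\|\le q^k,\qquad\|x_k-\bar x\|\le q^k+3\|\epsilon\|/\sqrt m .$$
*One can take $K=0$ if $\tau$ is small enough in terms of $\gamma$.*

*(ii) If $\tau>\tau^\star(\gamma)$, then w.h.p. there is $\epsilon\in\mathcal N(\eta)$ with the following property. For every step-size sequence eventually equal to $\gamma$, the initializers from which mirror descent converges form a Lebesgue null set.*

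*(iii) There is an absolute constant $C_\star$ such that, if $\tau\ge C_\star\tau^\star(\gamma)$, then w.h.p. some $\epsilon\in\mathcal N(\eta)$ makes the iterates with constant step-size $\gamma$ satisfy $\|x_k\|\to\infty$. This happens both from the spectral initializer and from $x_0=\bar x$.*

**Corollary 4.4.** *Fix $\eta\in(0,1]$ and, for each $n$, a deterministic real-analytic kernel. W.h.p., there is $\epsilon\in\mathcal N(\eta)$ for which the following holds. For every countable $\Gamma$ and almost every $x_0$, any convergent run with eventually constant step-sizes in $\Gamma$ satisfies*
$$\limsup_k\|x_k-x_\infty\|^{1/k}\ge1-C\Big(\frac m{\eta^2n^2}\Big)^{1/3},$$
*where $x_\infty$ is its limit. This includes the backtracking scheme of [1].*

**Remark 4.5.**

- For $m=\lceil n\log^3n\rceil$ and a fixed step-size, noise of size $O(n^{-1/2}\log^{3/2}n)$ suffices for divergence. On the same instance, the landscape is benign and the minimizer is accurate.
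- The argument of [1] uses a concentration bound for $\nabla^2f(x)$ that is uniform in $x$ [1, Lemma B.2]. That bound fails when $m=o(n^2)$, because $u_1^\top\nabla^2f(u_1)u_1\ge3\|a_1\|^4/m-\|Y\|$. Theorem 4.3(i) recovers a linear rate without it.
- Theorem 4.3(ii) and Corollary 4.4 concern convergence of the iterates. They allow a trajectory to remain within $O(\eta)$ of $\bar x$. It is Theorem 4.3(iii) that rules out an error bound.
- Corollary 4.4 does not cover data-dependent kernels or step-sizes that change infinitely often.

Theorem 4.1 is proved in Appendix C, using only (E1)–(E5) and standard concentration. We now derive the other results from it and from Appendix B.

**Proof of Theorem 4.2.**

(i) Theorem 4.1 gives $\|x^\star-\bar x\|\le3\eta$. The claim follows from Lemmas B.2 and B.4.

(ii) We place the minimizer at a point that is correlated with $a_1$ but does not determine it.

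After multiplying $\eta$ by a small absolute constant, we may assume that $\eta\le1/4$ and that the radius in Lemma B.3 is at least $\eta/2$ whenever $z=\bar x+o(1)$. Using an auxiliary Gaussian vector, write $a_1=(\xi+\xi')/\sqrt2$ with $\xi,\xi'$ independent and standard Gaussian. Put
$$z=\bar x+h,\qquad h=t\xi/\sqrt n,\qquad t=c_1(\eta/N)^{1/3}.$$
Then $t\to0$, $\sqrt N\,t=c_1\tau^{1/3}\to\infty$, and $\|h\|\le2t$ w.h.p.

With $w=Ah$, we have $\nabla f_0(z)=\frac1mA^\top(2g^2w+3gw^2+w^3)$. Hölder's inequality and (B.1) give
$$\|\nabla f_0(z)\|\le C(t+\sqrt Nt^2+Nt^3)\le\eta/2$$
for a small absolute $c_1$. Lemma B.3 supplies $\epsilon\in\mathcal N(\eta)$ with $M[\epsilon]z=\nabla f_0(z)$, that is, $\nabla f(z)=0$. By (B.3), $\nabla^2f(z)\succ0$. Hence $z=x^\star$ by Theorem 4.1.

Let $\Phi$ be either $\nabla^2\phi(z)$ or $\nabla^2\phi(-z)$, and let $\bar\lambda=\operatorname{tr}\Phi/n$. The eigenvectors of $\Phi$ with eigenvalue at most $2\bar\lambda$ span a space $V$ of dimension at least $n/2$, which depends only on $\xi$.

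Given $\xi$, the projection of $a_1$ on $V$ is a shifted Gaussian vector with covariance $I_V/2$. A shift can only lower the Gaussian probability of a centered ball. So this projection has squared norm at least $n/5$ w.h.p. Let $v$ be its direction.

W.h.p. we also have $a_1^\top z=(1+o(1))t\sqrt{n/2}$. Keeping only the first row in $M[(Az)^2]$, we obtain
$$v^\top\nabla^2f(z)v\ge\frac3m\cdot\frac{t^2n}3\cdot\frac n5-\|Y\|\ge\frac{Nt^2}6,\qquad v^\top\Phi v\le2\bar\lambda .$$
Since $\nabla^2f$ is even, $L_\phi(\pm z)\ge Nt^2/(12\bar\lambda)$. On the other hand, (B.3) gives
$$\sigma_\phi(\pm z)\le\operatorname{tr}\nabla^2f(z)/\operatorname{tr}\Phi\le C/\bar\lambda .$$
The ratio is therefore at least $c\tau^{2/3}$. The asserted event depends only on $A$, so the auxiliary vector can be integrated out. ∎

**Proof of Theorem 4.3.**

(i) Let $h=x^\star-\bar x$. Let $z_k$ be the noiseless iterates, with the same step-sizes, started at the noiseless spectral initializer. We track
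$$d_k=x_k-z_k-h .$$
By Theorem 4.1 and Lemma B.6, $\|d_0\|_G\le D_0\eta$ for an absolute constant $D_0$.

*Choice of parameters.* Since $\tau<\tau^\star(\gamma)$, we can choose $D_1\in(0,D_0]$ with $\gamma\Lambda(s_\tau+3D_1\tau)<2$. Put $\gamma'=1/\Lambda(s_\tau+3D_0\tau)$. Lemma B.5 gives a common Lipschitz constant $q<1$ for $F_{\gamma'}$ on $\mathcal C(s_\tau+3D_0\tau)$ and for $F_\gamma$ on $\mathcal C(s_\tau+3D_1\tau)$. Choose $K$ with $q^KD_0\le D_1/2$. For small $\tau$, take instead $D_1=D_0$ and $K=0$.

*The sequence $z_k+h$ is almost a noisy trajectory.* Let $w=Ah$ and $\zeta=A(z_k-\bar x)$. By Lemma B.7, $\|\zeta\|_\infty\le C/\ell$. Using $\nabla f(\bar x+h)=0$ and expanding the cubes, we find
$$\nabla f(z_k+h)-\nabla f_0(z_k)=\tfrac1mA^\top\big(6g\zeta w+3\zeta^2w+3\zeta w^2-\epsilon\zeta\big).$$
By (B.1), the norm of this vector is at most $C\ell^{-1}(\eta+\sqrt N\eta^2)=o(\eta)$. Moreover, $\nabla\psi(z_j+h)=\nabla\psi(z_j)+Gh+o(\eta)$ for $j=k,k+1$. As $(\nabla\psi)^{-1}$ is $1$-Lipschitz, it follows that
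$$\|F_{\gamma_k}(z_k+h)-(z_{k+1}+h)\|_G=o(\eta).\tag{4.2}$$

*Induction.* Suppose that $\|d_k\|_G\le D_i\eta$, where $i=0$ if $k<K$ and $i=1$ otherwise. Lemma B.4, Lemma B.7 and (B.1) give
$$\mu(h)\le s_\tau+o(1),\qquad \mu(z_k-\bar x)=o(1),\qquad \mu(d_k)\le2D_i\tau .$$
Hence $x_k$, $z_k+h$ and $x^\star$ all lie in $\mathcal C(s_\tau+3D_i\tau)$. Lemma B.5 and (4.2) yield
$$\|d_{k+1}\|_G\le q\|d_k\|_G+o(\eta),\qquad\|x_{k+1}-x^\star\|_G\le q\|x_k-x^\star\|_G .$$
The first inequality preserves the bound $D_i\eta$ within each phase. By the choice of $K$, it also gives $\|d_K\|_G\le D_1\eta$. This closes the induction. The second inequality proves the claim, because $\|x_0-x^\star\|_G=o(1)$.

(ii) By Theorem 4.2(i), some $\epsilon\in\mathcal N(\eta)$ gives $\gamma L_\psi(\pm x^\star)>2$. Every other critical point is a strict saddle. For almost every $x_0$, Theorem 3.1(i) therefore excludes all possible limits.

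(iii) Write $u=u_1$. By Lemma B.3, choose $\epsilon\in\mathcal N(\eta)$ with $M[\epsilon]\bar x=\eta u/2$. For the spectral initializer, let $z_k$ be the noiseless trajectory of Lemma B.7 with step-size $\gamma$. For $x_0=\bar x$, let $z_k=\bar x$. Define
$$p_k=\nabla\psi(x_k)-\nabla\psi(z_k),\qquad \mathcal K=\{\alpha u+v:\ v\perp u,\ \|v\|\le|\alpha|/4,\ |\alpha|\ge\gamma\eta/4\}.$$
In the first case, Lemma B.6 gives $p_0=\eta u/2+o(\eta)\in\mathcal K$. In the second, $p_1=\gamma\eta u/2\in\mathcal K$. It suffices to show that each further step stays in $\mathcal K$ and at least doubles $|\alpha|$.

Drop the index $k$, let $p=\alpha u+v\in\mathcal K$, and write
$$x=\beta z+\theta p,\qquad\theta=(1+\|x\|^2)^{-1},\qquad\beta=(1+\|z\|^2)\theta\le3\theta .$$
We have $\|x-z\|\le\|p\|$, and hence $|\beta-1|\le3\|p\|$. Also $\|x\|^3\le\|\nabla\psi(x)\|\le3+\|p\|$, so $\theta^3\ge c/(1+\alpha^2)$.

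Put $Q(x)=\frac1mA^\top(Ax)^3$. Then
$$\begin{aligned}\nabla f(x)-\nabla f_0(z)={}&\theta^3Q(p)+\frac{3\beta\theta^2}mA^\top\big(Az\,(Ap)^2\big)\\&+3\beta^2\theta M[(Az)^2]p+(\beta^3-1)Q(z)-Y(x-z)-M[\epsilon]z .\end{aligned}$$
Since $(Az)^2\le2g^2+o(1)$ entrywise, $\|M[(Az)^2]\|\le C$. The second line thus has norm at most $C(|\alpha|+\eta)$. By (B.1), the second term of the first line has norm at most $C\theta^3\sqrt N\alpha^2$.

The first row of $A$ contributes $\|a_1\|^4\alpha^3u/m=(1+o(1))N\alpha^3u$ to $Q(p)$. By Hölder's inequality, (E1) and (B.1), the remaining rows contribute a vector of norm at most
$$(1+o(1))N^{1/4}\Big(2|\alpha|+(1+o(1))N^{1/4}\frac{|\alpha|}4\Big)^3=\Big(\frac1{64}+o(1)\Big)N|\alpha|^3 .$$

Set $R=\gamma\theta^3N|\alpha|^3$. Since $p_{k+1}=p-\gamma(\nabla f(x)-\nabla f_0(z))$ and $\gamma\eta\le4|\alpha|$, we obtain
$$\|p_{k+1}+\operatorname{sign}(\alpha)Ru\|\le\Big(\frac1{64}+o(1)+\frac C{\sqrt N|\alpha|}\Big)R+C|\alpha| .\tag{4.3}$$
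On $\mathcal K$, for large $n$,
$$\sqrt N|\alpha|\ge\frac{\gamma\tau}4,\qquad\frac R{|\alpha|}\ge\frac{c\gamma N\alpha^2}{1+\alpha^2}\ge c'\gamma^3\tau^2 ,$$
with $c'>0$ absolute. By (4.1), $\tau\ge C_\star\gamma^{-3/2}$. For a large absolute $C_\star$, it follows that $R\ge3|\alpha|$ and that the right side of (4.3) is at most $R/5$.

The component of $p_{k+1}$ along $u$ then has size at least $4R/5\ge2|\alpha|$. Its orthogonal component has norm at most $R/5$. Thus $p_{k+1}\in\mathcal K$, as required. ∎

**Proof of Corollary 4.4.** Take the noise of Theorem 4.2(ii). By Theorems 3.1(i) and 4.1, for almost every $x_0$ the only possible limits are $\pm x^\star$. Apply Theorem 3.1(ii). ∎

## Appendix A Proof for the Deterministic Case

**Proof of Theorem 3.1.** The function $\det(\nabla^2\phi-\gamma\nabla^2f)$ is analytic. It is positive at $0$, since $\nabla^2f(0)=-Y\preceq0$. Thus $F_\gamma$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Only countably many finite compositions use steps in $\Gamma$, so we may assume that the step-size is constant. Any limit is then a fixed point, hence critical.

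Let $p$ be critical. The matrix $J=DF_\gamma(p)=I-\gamma\nabla^2\phi(p)^{-1}\nabla^2f(p)$ is self-adjoint for the inner product defined by $\nabla^2\phi(p)$, and we use the corresponding norm. Its spectral radius is
$$\varrho(p)=\max\big(|1-\gamma\sigma_\phi(p)|,\ |1-\gamma L_\phi(p)|\big).$$

Fix $0<\beta<\varrho(p)$. Split $\mathbb R^n=V_+\oplus V_-$ according to whether the eigenvalues of $J$ have modulus greater than $\beta$ or not. Choose $d>0$ such that the moduli on $V_+$ are at least $\beta+4d$. Let $U(p,\beta)$ be an open ball around $p$ on which $\|DF_\gamma-J\|\le d$. Let $W(p,\beta)$ be the set of points whose orbit stays in this ball and satisfies $\|x_k-p\|=O(\beta^k)$.

Suppose that two points of the ball have a difference $\Delta$ with $\|\Delta_+\|\ge\|\Delta_-\|$. The difference $\Delta'$ of their images satisfies
$$\|\Delta'_+\|\ge(\beta+2d)\|\Delta_+\|\ge\|\Delta'_-\|.$$
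By iteration, this cannot occur for two distinct points of $W(p,\beta)$. Hence $W(p,\beta)$ is a Lipschitz graph over a subset of the proper subspace $V_-$, and so it is null.

For (i), cover the critical points with $\varrho>1$ by countably many balls $U(p_i,1)$. An orbit converging to such a point enters some $W(p_i,1)$. So almost every convergent orbit has $\varrho(p)\le1$ at its limit, which is (i).

For (ii), nondegenerate critical points are isolated and therefore countable. An orbit with $\limsup_k\|x_k-p\|^{1/k}<\varrho(p)$ enters $W(p,\beta)$ for some rational $\beta$. Finally, $\varrho\ge(L_\phi-\sigma_\phi)/(L_\phi+\sigma_\phi)$ for every $\gamma$. ∎

## Appendix B Proofs for Gaussian Measurements

### B.1 Concentration

**Lemma B.1.** *For some deterministic $\delta_n\to0$, the events (E1)–(E5) hold w.h.p.*

**Proof.** (E1). The singular values of a $k\times n$ Gaussian matrix with $k\le n$ are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [18, Corollary 5.35]. Take $t=2\sqrt{k\log m}$ and a union bound over $S$. The same inequality applied to $A^\top$ bounds $\|A\|$. The remaining claim is the law of large numbers, conditionally on $a_1$.

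(E2). The scalar claims follow from Gaussian tails, Chebyshev's inequality and the Glivenko–Cantelli theorem. Chebyshev's inequality also gives $\big||g|_4^4-3\big|\le\ell^{-3/2}$ w.h.p.

Condition on $g$, which is independent of the vectors $Pa_r$. The vector $PM[g^2]\bar x$ is centered Gaussian with covariance $|g|_6^6P/m$, so its norm is $O(\sqrt{n/m})$. Bernstein's inequality on a $1/4$-net gives
$$\|P(M[g^2]-|g|_2^2I)P\|\le C\big(\sqrt{n/m}\,|g|_4^2+\|g\|_\infty^2\,n/m\big)\le C\ell^{-3/2}.$$

(E3). Let $\mathcal D=\{w:\|w\|_\infty\le3\sqrt\ell,\ |w|_6\le2\}$, and let $H$ be its support function. A standard Gaussian vector $\xi\in\mathbb R^m$ lies outside $\mathcal D$ with probability at most $C/m$. By Cauchy–Schwarz, $\mathbb E\operatorname{dist}(\xi,\mathcal D)\le C$. By convex duality,
$$\max_{\|v\|=1}\operatorname{dist}(Av,\mathcal D)=\max_{\|v\|=1,\ \|w\|\le1}\big(\langle w,Av\rangle-H(w)\big).$$

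Compare the process on the right with $\langle\xi',v\rangle+\langle\xi,w\rangle-H(w)$, where $\xi'$ is an independent standard Gaussian vector. The means agree. The increment variance of the second process exceeds that of the first by
$$2(1-\langle v,v'\rangle)(1-\langle w,w'\rangle)\ge0 .$$
Under these two conditions, the Sudakov–Fernique inequality [19, Theorem 2.2.3] bounds the expected maximum of the first process by that of the second. The latter is at most $\sqrt n+C$. The maximum is a $1$-Lipschitz function of $A$, so it is at most $\sqrt n+n^{1/4}$ w.h.p.

(E4). Fix $T>0$. For unit $x,v$, consider the average over $r$ of
$$\min((a_r^\top x)^2,T)\,\min((a_r^\top v)^2,T).$$
The summands are bounded. When $\|A\|\le2\sqrt m$, the average is Lipschitz in $(x,v)$ with a constant depending only on $T$. A net of fixed mesh has $e^{O(n)}$ points and $m/n\to\infty$. Hoeffding's inequality therefore gives uniform convergence to the expectation. As $T\to\infty$, that expectation tends uniformly to $1+2\langle x,v\rangle^2$. Truncation only decreases the average, which proves (E4).

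(E5). The same net argument, with Bernstein's inequality, shows that $|Az\,Av-t\mathbf 1|_1$ converges to its expectation uniformly over unit $z,v$ and $|t|\le5$. For $|t|>5$, the lower bound follows from $|Az\,Av|_1\le4$.

For independent standard normal variables $X,X'$, the product $(a_1^\top z)(a_1^\top v)$ is distributed as
$$\tfrac12(X^2-X'^2)+\tfrac12\langle z,v\rangle(X^2+X'^2).$$
The first term has mean absolute value $2/\pi$, which gives the upper bound. Exchanging $X$ and $X'$ reverses the sign of the first term and fixes the second. The triangle inequality then gives the lower bound $2/\pi$ after any shift by $t$. ∎

By (E1) and (E2), $\|a_r\|^2=(1+o(1))n$ and $\langle u_r,\bar x\rangle=o(1)$, uniformly in $r$. The events also imply
$$\begin{gathered}\|\tfrac1mA^\top w\|\le2|w|_2,\qquad\|M[w]\|\le4\|w\|_\infty,\qquad|Av|_2\le2\|v\|,\qquad|g\,Av|_2\le2\|v\|,\\ \mu(v)\le2\sqrt N\|v\|,\qquad|Av|_4\le(1+o(1))N^{1/4}\|v\| .\end{gathered}\tag{B.1}$$
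The last bound uses $|v^\sharp|_4\le m^{-1/4}\|v^\sharp\|$ and $N\to\infty$. Writing $Ah\,Av=(Ah)v^\sharp+h^\sharp v^\flat+h^\flat v^\flat$ and using $n\ell\le m$, we also get
$$|Ah\,Av|_2\le\big((1+\delta_n)\mu(h)+C\|h\|\big)\|v\| .\tag{B.2}$$

### B.2 Curvature near the true vector

**Lemma B.2.** *Let $\eta\le1$, $\epsilon\in\mathcal B(\eta)$ and $x=\bar x+h$ with $\|h\|=o(1)$. Then*
$$\nabla^2f(x)\succeq6\bar x\bar x^\top+2P-(4\eta+o(1))I,\qquad\operatorname{tr}\nabla^2f(x)=(2+O(\eta)+o(1))n .\tag{B.3}$$
*If moreover $\eta\to0$, then $\sigma_\psi(x)=1+o(1)$ and $L_\psi(x)=(1+o(1))\Lambda(\mu(h))$.*

**Proof.** The matrix inequality follows from (E2), (E4) and (B.1). The trace estimate follows from $\|a_r\|^2=(1+o(1))n$ and $|Ax|_2=1+o(1)$.

Now let $\eta\to0$. Since $\nabla^2\psi(x)=G+o(1)$ and $\operatorname{tr}G=2n+2$, the two estimates give $\sigma_\psi(x)=1+o(1)$. With $w=Ah$ and $\mu=\mu(h)$,
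$$\nabla^2f(x)=6\bar x\bar x^\top+2P+6M[gw]+3M[w^2]+o(1).$$
For a unit vector $v$, (E3) gives
$$|v^\top M[gw]v|\le2\|gw\|_\infty|v^\sharp|_2^2+2|w|_2|g|_6|v^\flat|_6^2\le C\sqrt{n\ell/m}\,\mu+C\|h\|=o(1+\mu).$$
By (B.1) and (B.2),
$$|w\,Av|_2\le|wg|_2+|w\,APv|_2\le\mu\|Pv\|+o(1+\mu).$$
Therefore
$$\nabla^2f(x)\preceq6\bar x\bar x^\top+(2+3\mu^2)P+o(1+\mu^2)I,$$
which is the upper bound on $L_\psi(x)$.

For the lower bound, test with $\bar x$ and with $u_r$, where $|w_r|=\|w\|_\infty$. In the second case, $u_r^\top M[w^2]u_r\ge w_r^2\|a_r\|^2/m=(1+o(1))\mu^2$. ∎

### B.3 Gradients that the noise can produce

**Lemma B.3.** *For all $z\in\mathbb R^n$ and $\eta\in(0,1]$, the set $\{M[\epsilon]z:\epsilon\in\mathcal N(\eta)\}$ contains every vector of norm at most*
$$\Big(\frac2\pi-C\big(\sqrt\eta+\delta_n+\|z-\bar x\|\big)\Big)\eta .$$

**Proof.** The set is compact and convex. By linear programming duality, its support function at a unit vector $v$ equals
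$$\min_{t\in\mathbb R}\ \frac1m\sum_r\min(\eta,g_r^2)\,|(Az)_r(Av)_r-t| .$$
Replacing $z$ by $\bar x$ changes this by at most $4\eta\|z-\bar x\|$.

Let $\kappa\le\sqrt\eta+\delta_n$ be the fraction of indices with $g_r^2<\eta$, and let $E=|g\,Av-t\mathbf 1|_1$. Since $|t|\le E+4$,
$$\frac1m\sum_{r:\,g_r^2\ge\eta}|g_r(Av)_r-t|\ge E-2\sqrt\eta-\kappa|t|\ge(1-\kappa)E-2\sqrt\eta-4\kappa .$$
By (E5), the support function is at least the stated radius in every direction. ∎

### B.4 Coherence of the noisy minimizer

**Lemma B.4.** *Let $0<\eta\to0$ and $\tau=\sqrt N\eta$. The supremum of $\mu(x^\star-\bar x)$, over either $\mathcal B(\eta)$ or $\mathcal N(\eta)$, is $(1+o(1))s_\tau$.*

**Proof.** Put $h=x^\star-\bar x$, $w=Ah$, $\omega=\sqrt{n/m}\,w$ and $b=M[\epsilon]\bar x$. Then $\|h\|\le3\eta$ and $\|b\|\le4\eta$. We show that, uniformly in $r$,
$$(1+o(1))(\omega_r^3+2\omega_r)=\sqrt N\langle u_r,b\rangle+o(\tau).\tag{B.4}$$
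The equation $\nabla f(x^\star)=0$ reads
$$2h+4\langle\bar x,h\rangle\bar x+\tfrac1mA^\top(3gw^2+w^3)=b+o(\eta).\tag{B.5}$$

Fix $r$. Let $\theta=\sqrt{\eta\ell}$ and $S=\{j:|w_j|>\theta\}\cup\{r\}$. For large $n$ we have $\|h^\flat\|_\infty\le\theta/2$, so
$$|S|\le1+4\|h^\sharp\|^2/\theta^2\le1+Cn\eta/\ell=o(n/\ell).$$
By (E1) and (E2), the matrix $U=A_S/\sqrt n$ satisfies $UU^\top=I+o(1)$ and $U\bar x=o(1)$.

Outside $S$ we have $|h^\sharp_j|\le2\theta$. Hence
$$|(3gw^2+w^3)\mathbf 1_{S^c}|_2\le C(\sqrt\ell\,\theta+\theta^2)|h^\sharp|_2+C\big(|g|_6|h^\flat|_6^2+|h^\flat|_6^3\big)=o(\eta),$$
because $|h^\sharp|_2\le C\eta\ell^{-3/2}$. By (B.1), these rows can be dropped from (B.5).

Multiply what remains by $\sqrt N\,U$. With $\beta=3\sqrt{n/m}\,g$, this gives
$$2\omega_S+UU^\top(\omega^3+\beta\omega^2)_S=\sqrt N\,Ub+o(\tau).$$
Both $\omega_S=\sqrt N\,Uh$ and $\sqrt N\,Ub$ have norm $O(\tau)$. The same is then true of $(\omega^3+\beta\omega^2)_S$, so replacing $UU^\top$ by $I$ costs $o(\tau)$. Now take coordinate $r$. Since $\|\beta\|_\infty=o(1)$ and $\omega_r^2\le|\omega_r^3+2\omega_r|$, we obtain (B.4).

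By (E5), $|\langle u_r,b\rangle|\le\eta|g\,Au_r|_1\le(2/\pi+o(1))\eta$. Conversely, Lemma B.3 gives $\epsilon\in\mathcal N(\eta)$ with $b=(2/\pi-o(1))\eta u_1$. The lemma follows because $\mu(h)=\|\omega\|_\infty$ and $s_{(1+o(1))\tau}=(1+o(1))s_\tau$. ∎

### B.5 Local contraction

For a given sequence $\eta\to0$, define the convex sets
$$\mathcal C(s)=\{\bar x+h:\ \|h\|\le\ell^{-1}+\sqrt\eta,\ \ \mu(h)\le s\}.$$

**Lemma B.5.** *Fix $s,\gamma>0$ with $\gamma\Lambda(s)<2$. There is $q<1$, depending only on $(s,\gamma)$, such that for large $n$ and all $\epsilon\in\mathcal B(\eta)$, the map $F_\gamma$ is $q$-Lipschitz on $\mathcal C(s)$ for $\|\cdot\|_G$.*

**Proof.** On $\mathcal C(s)$, Lemma B.2 gives
$$(1-o(1))G\preceq\nabla^2f\preceq(\Lambda(s)+o(1))G .$$
Since $\|\nabla f(\bar x)\|\le4\eta$, we have $\nabla f(x)=o(1)$ and $F_\gamma(x)=\bar x+o(1)$ on this set. Thus
$$DF_\gamma(x)=\nabla^2\psi(F_\gamma(x))^{-1}\big(\nabla^2\psi(x)-\gamma\nabla^2f(x)\big)=I-\gamma G^{-1}\nabla^2f(x)+o(1).$$
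Its operator norm for $\|\cdot\|_G$ is at most $\max(|1-\gamma|,|1-\gamma\Lambda(s)|)+o(1)$, and this maximum is less than one. ∎

### B.6 Spectral initialization

**Lemma B.6.** *Let $\eta\to0$ and $\epsilon\in\mathcal B(\eta)$, and let $\tilde\epsilon$ be the mean of $\epsilon$. The noisy and noiseless spectral initializers satisfy*
$$x_0-z_0=\tfrac12PM[\epsilon]\bar x+\tfrac12\tilde\epsilon\,\bar x+o(\eta).$$

**Proof.** For $t\in[0,1]$, the matrix $Y_t=M[g^2]+tM[\epsilon]$ equals $I+2\bar x\bar x^\top+o(1)$. Its top eigenvalue $\lambda_t$ is simple, with unit eigenvector $v_t=\bar x+o(1)$. Writing $\dagger$ for the pseudo-inverse,
$$\dot v_t=(\lambda_tI-Y_t)^\dagger M[\epsilon]v_t=\tfrac12PM[\epsilon]\bar x+o(\eta).$$
Integrate over $t$, and use $\|z_0\|=1+o(1)$ and $\|x_0\|^2-\|z_0\|^2=(1+o(1))\tilde\epsilon$. ∎

The next lemma adapts the leave-one-out argument of [11] to mirror descent. We apply it only to noiseless data, since our noise depends on all the rows of $A$.

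**Lemma B.7.** *Consider a deterministic step-size sequence with values in a fixed finite subset of $(0,4/3)$. W.h.p., the noiseless iterates started at the noiseless spectral initializer satisfy, for all $k$,*
$$\|z_k-\bar x\|\le C\ell^{-3/2},\qquad\|A(z_k-\bar x)\|_\infty\le C/\ell .$$

**Proof.** Define $z_k^{(r)}$ in the same way as $z_k$, omitting the index $r$ from all sums in the loss and in the initializer. This sequence is independent of $a_r$. By a union bound, w.h.p.
$$|a_r^\top(z_k^{(r)}-\bar x)|\le3\sqrt\ell\,\|z_k^{(r)}-\bar x\|\qquad(r\le m,\ k\le n).\tag{B.6}$$

Let $\Delta=\sqrt n\,\ell^{3/2}/m$, so that $\sqrt n\Delta\le\ell^{-3/2}$. Since $\Lambda(1/2)=3/2$, Lemma B.5 with $\eta=0$ gives a common Lipschitz constant $q<1$ for the noiseless maps on $\mathcal C(1/2)$. We prove by induction that, for $k\le n$,
$$\|z_k-\bar x\|_G\le C_0q^k\ell^{-3/2},\qquad\max_r\|z_k-z_k^{(r)}\|_G\le C_1\Delta ,\tag{B.7}$$
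where $C_0$ is absolute and $C_1$ depends only on $q$.

*Initialization.* Omitting row $r$ changes $M[g^2]$ by a matrix of norm $O(n\ell/m)$. It changes the norm of the initializer by $O(\ell/m)$. By (E1), (E2) and the spectral gap of $I+2\bar x\bar x^\top$, both $z_0$ and $z_0^{(r)}$ are within $C\ell^{-3/2}$ of $\bar x$. Hence $|a_r^\top z_0^{(r)}|\le4\sqrt\ell$ by (B.6).

Thus $z_0^{(r)}$ is an approximate eigenvector of $M[g^2]$, for a value $3+o(1)$, with residual
$$g_r^2\,|a_r^\top z_0^{(r)}|\,\|a_r\|/m\le C\Delta .$$
All eigenvalues of $M[g^2]$ except the largest are $1+o(1)$. This gives (B.7) for $k=0$.

*Induction step.* Assume (B.7) at step $k$. Then $\|A(z_k-z_k^{(r)})\|_\infty\le2C_1\sqrt n\Delta=o(1/\ell)$. Together with (B.6), this yields, for large $n$,
$$\|A(z_k-\bar x)\|_\infty\le4C_0/\ell,\qquad\|A(z_k^{(r)}-\bar x)\|_\infty\le5C_0/\ell .$$
All these points therefore lie in $\mathcal C(1/2)$. Contraction toward the fixed point $\bar x$ gives the first half of (B.7) at step $k+1$.

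We again have $|a_r^\top z_k^{(r)}|\le4\sqrt\ell$. The omitted gradient term at $z_k^{(r)}$ thus has norm at most $C\Delta$, and
$$\|z_{k+1}-z_{k+1}^{(r)}\|_G\le qC_1\Delta+C\Delta .$$
Taking $C_1\ge C/(1-q)$ closes the induction.

*Later iterates.* The point $z_n$ lies in the $\|\cdot\|_G$-ball of radius $q^n$ around $\bar x$. On this ball, $\|A(z-\bar x)\|_\infty\le2\sqrt n\,q^n\le1/\ell$. The ball is therefore contained in $\mathcal C(1/2)$, and contraction makes it invariant. ∎

## Appendix C Landscape under Worst-Case Noise

### C.1 Below the threshold

**Proof of Theorem 4.1(i).** Let $c_0=2-4\eta/\pi>0$. For a unit vector $v\perp\bar x$, we have $g^2-(Av)^2=2Az\,Az'$, where $z,z'=(\bar x\pm v)/\sqrt2$ are orthonormal. By (E2) and (E5),
$$\bar x^\top Y\bar x-v^\top Yv\ge2-\eta|g^2-(Av)^2|_1-o(1)\ge c_0-o(1).\tag{C.1}$$
Also $\bar x^\top Y\bar x\ge3-\eta-o(1)>0$, so the origin is a strict saddle. By (E4), $f$ is coercive and has a minimizer.

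Let $x\ne0$ be a critical point with $\nabla^2f(x)\succeq0$, and let $R=\|x\|^2$. From $|Ax|_4^4=x^\top Yx$ and (E4), we get $R\le C$. Define
$$D=M[(Ax)^2]-(1-\delta_n)RI-2xx^\top,\qquad Z=M[(Ax)^2]-Y+2(RI-xx^\top).$$
Then $D\succeq0$ by (E4). Since $\bar x^\top M[(Ax)^2]\bar x=x^\top M[g^2]x$, (E2) gives $\bar x^\top D\bar x=o(1)$. Direct substitution shows that
$$Zx=0,\qquad Z=D+(3-\delta_n)RI-Y,\qquad\nabla^2f(x)\preceq Z+2D+6xx^\top .$$
By (C.1), every unit $v\perp\bar x$ satisfies
$$v^\top Zv\ge\bar x^\top Z\bar x+v^\top Dv+c_0-o(1).\tag{C.2}$$

*Step 1: $\bar x^\top Z\bar x\ge-o(1)$.* Write $x/\|x\|=\cos\vartheta\,\bar x+\sin\vartheta\,v$ with a unit vector $v\perp\bar x$. Put $e=\sin\vartheta\,\bar x-\cos\vartheta\,v$, which is orthogonal to $x$, and let $\beta=e^\top Ze$. Since $Zx=0$,
$$\bar x^\top Z\bar x=\beta\sin^2\vartheta,\qquad v^\top Zv=\beta\cos^2\vartheta .$$
So (C.2) gives
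$$\beta(\cos^2\vartheta-\sin^2\vartheta)\ge v^\top Dv+c_0/2 .\tag{C.3}$$

There is nothing to prove if $\beta\ge0$. If $\beta<0$, then (C.3) implies $v^\top Dv\le|\beta|\sin^2\vartheta$. The triangle inequality for the seminorm defined by $D$ gives
$$e^\top De\le\big(o(1)+|\sin\vartheta\cos\vartheta|\sqrt{|\beta|}\big)^2\le|\beta|/3+o(1).$$
Hence
$$0\le e^\top\nabla^2f(x)e\le\beta+2e^\top De\le-|\beta|/3+o(1),$$
and $\beta=o(1)$.

*Step 2: $\pm x$ are the only global minimizers.* By Step 1 and (C.2), $v^\top Zv\ge c_0/2$ for all unit $v\perp\bar x$. By Courant–Fischer, the second smallest eigenvalue of $Z$ is at least $c_0/2$. Since $Zx=0$, it follows that
$$Z\succeq\frac{c_0}2\Big(I-\frac{xx^\top}R\Big).$$

For $z\in\mathbb R^n$, put $\Pi=R\|z\|^2-\langle x,z\rangle^2\ge0$ and $\Sigma=(\|z\|^2-R)^2$. Then $\|z-x\|^2\|z+x\|^2=\Sigma+4\Pi$. Using $\nabla f(x)=0$ and then (E4),
$$\begin{aligned}f(z)-f(x)&=\tfrac12z^\top Zz-\Pi+\tfrac14|A(z-x)\,A(z+x)|_2^2\\&\ge\Big(\frac{c_0}{4R}-\delta_n\Big)\Pi+\frac{1-\delta_n}4\Sigma .\end{aligned}$$
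For large $n$, this is positive unless $z=\pm x$.

*Step 3: location.* We now know that $\beta>0$. Thus (C.3) gives $\cos^2\vartheta>\sin^2\vartheta$, which is the claim on the angle.

Finally, $f(x^\star)\le f(\bar x)$ implies $|(Ax^\star)^2-g^2|_2\le2|\epsilon|_2$. By (E4), the left side is at least $\sqrt{1-\delta_n}\,\|x^\star-\bar x\|\,\|x^\star+\bar x\|$. Since $\|x^\star+\bar x\|\ge1$, the error bound follows. ∎

### C.2 Above the threshold

**Proof of Theorem 4.1(ii).** Fix a deterministic unit vector $v\perp\bar x$. For $\omega\in\mathbb R^2$, let
$$W_\omega=\omega_1(\bar x\bar x^\top-vv^\top)+\omega_2(\bar xv^\top+v\bar x^\top),\qquad\epsilon^\omega_r=\frac\pi2\|\omega\|\operatorname{sign}(a_r^\top W_\omega a_r).$$
For independent standard normal variables, $\mathbb E[X^2\operatorname{sign}(X^2-X'^2)]=2/\pi$. Diagonalizing $W_\omega$ therefore gives $\mathbb EM[\epsilon^\omega]=W_\omega$. For each fixed $\omega$, Bernstein's inequality on a net yields $M[\epsilon^\omega]=W_\omega+o(1)$ w.h.p.

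Let $t=\min(1/2,\,2\eta/\pi-1)$, and let $\mathcal T$ be the triangle with vertices $(-t,0)$ and $(t/2,\pm\sqrt3t/2)$. To each vertex $\nu$, assign the noise $\epsilon^{\nu-(1,0)}\in\mathcal B(\eta)$. Extend this assignment affinely to $\mathcal T$. Then, uniformly in $\nu\in\mathcal T$,
$$Y=\bar Y_\nu+o(1),\qquad\bar Y_\nu=I+\bar x\bar x^\top+vv^\top+W_\nu .$$

On the boundary of $\mathcal T$, write $\nu=\|\nu\|(\cos2\varphi,\sin2\varphi)$. The top eigenvalue of $\bar Y_\nu$ is $2+\|\nu\|$, the spectral gap is at least $t$, and the top eigenvector is
$$e_\varphi=\cos\varphi\,\bar x+\sin\varphi\,v .$$
By (E4),
$$f(x)-f(0)\ge\tfrac34\|x\|^4-\tfrac12x^\top\bar Y_\nu x-o(1)(\|x\|^2+\|x\|^4).$$
The law of large numbers gives the matching upper bound on $\operatorname{span}(\bar x,v)$. Hence, uniformly on the boundary, every global minimizer is within $o(1)$ of $\pm\sqrt{(2+\|\nu\|)/3}\,e_\varphi$. At $\nu=(-t,0)$ we have $e_\varphi=\pm v$, which proves the claim on the angle.

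Suppose now that $f$ has exactly two global minimizers for every $\nu\in\mathcal T$. They are nonzero and opposite. By uniform coercivity and uniqueness, the line through them depends continuously on $\nu$. Since $\mathcal T$ is simply connected, this line is spanned by a continuous unit vector field on $\mathcal T$.

Along the boundary, this field stays within $o(1)$ of $\pm e_\varphi$. By continuity, the sign cannot change as $\varphi$ varies. One turn around the boundary increases $\varphi$ by $\pi$, and $e_{\varphi+\pi}=-e_\varphi$. This is a contradiction. So for some $\nu\in\mathcal T$, the loss has at least four global minimizers. ∎
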